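# Aubin continuity along arbitrary Newton sequences: sharp constants and estimates for the steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generalized equation in Banach spaces whose smooth part has a Lipschitz derivative, and the map taking the starting point and a parameter to the set of Newton sequences. We prove that this map is Aubin continuous at every Newton sequence, convergent or not, for which the steps are bounded, the linearizations are uniformly regular, and an explicit scalar recursion stays bounded. For equations the recursion cannot be improved, and it gives the optimal radius $1/(3ML)$, where $M$ is the constant of surjectivity and $L$ is the Lipschitz constant of the derivative. If the set-valued part has convex graph, the steps are stable too. This gives Aubin continuity in the variation norm and in weighted norms whose weights have bounded successive ratios, at sequences of finite norm. For $C^1$ equations, Aubin continuity at a solution holds if and only if the derivative is onto there and Lipschitz nearby.

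**Keywords:** Newton's method, Aubin property, metric regularity, generalized equation.

**AMS subject classification:** 65J15, 47H04, 49J53, 90C31.

## 1 The Graves iteration

Dontchev [3] derived the Aubin continuity of the set of Newton sequences from the argument by which Graves [7] proved his open mapping theorem. To strengthen that result we need the Graves argument with explicit neighborhoods, so we recall it first.

Throughout, $X$ and $Y$ are Banach spaces and $B_r(x)$ denotes a closed ball. A set-valued map $S$ between metric spaces is *Aubin continuous at* $(\bar p,\bar\xi)\in\operatorname{gph}S$ if there is a constant $k$ such that, for all $p,q$ near $\bar p$ and all $\xi\in S(p)$ near $\bar\xi$, some $\zeta\in S(q)$ satisfies $\operatorname{dist}(\zeta,\xi)\le k\operatorname{dist}(p,q)$.

A map $H:X\rightrightarrows Y$ will be called *$(M,r)$-regular at $\bar z$* if
$$\operatorname{dist}(z,H^{-1}(w'))\le M\|w-w'\|$$
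whenever $z\in B_r(\bar z)$, $w\in H(z)$ and $w,w'\in B_r(0)$. When $0\in H(\bar z)$, this is a quantitative form of metric regularity. An affine map whose linear part is onto, with constant $M$ in the open mapping theorem, is $(M,\infty)$-regular at every point.

**Theorem 1.1** (Lyusternik–Graves). *Let $H$ have closed graph and be $(M,r)$-regular at $\bar z$. Let $g:X\to Y$ be continuous and affine, with $\|\nabla g\|\le\eta$.*

*(a) If $r\le1$, $A\ge\max\{1,M\}$ and $\|g(\bar z)\|\le\eta\le r':=r/(16A)$, then $H+g$ is $(M/(1-M\eta),r')$-regular at $\bar z$.*

*(b) If $r=\infty$ and $M\eta<1$, then $H+g$ is $(M/(1-M\eta),\infty)$-regular.*

**Proof.** For (a), take $z_0\in B_{r'}(\bar z)$ and $w,w'\in B_{r'}(0)$ with $w\in H(z_0)+g(z_0)$. Fix $\mu\in(M,2A]$, so that $\mu\eta\le1/8$. Choose successively $z_{k+1}\in H^{-1}(w'-g(z_k))$ with
$$\|z_1-z_0\|\le\mu\|w-w'\|,\qquad \|z_{k+1}-z_k\|\le\mu\eta\|z_k-z_{k-1}\|.$$
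Regularity applies at each stage, because these inequalities give $\|z_k-\bar z\|\le6Ar'\le r$, and hence $\|g(z_k)\|\le2r'$. The limit $z$ satisfies $w'\in H(z)+g(z)$ and $\|z-z_0\|\le\mu\|w-w'\|/(1-\mu\eta)$. Now let $\mu\downarrow M$. Part (b) follows from the same iteration, with no neighborhoods to check. □

This theorem is classical; see [4, 6] for more general versions.

## 2 The Newton method

Let $(P,\rho)$ be a metric space, let $\Omega\subset X$ be open and convex, and let $F:X\rightrightarrows Y$ have closed graph. We consider the generalized equation
$$0\in f(p,x)+F(x).$$
The function $f:P\times\Omega\to Y$ is Fréchet differentiable in $x$, and for all $p,q\in P$ and $x,z\in\Omega$,
$$\|f(q,x)-f(p,x)\|\le\rho(p,q),\qquad
\|\nabla f(q,z)-\nabla f(p,x)\|\le L\|z-x\|+\Lambda\rho(p,q).\tag{1}$$
A Lipschitz constant in the first inequality has been absorbed into $\rho$. The problem $y\in f(x)+F(x)$ corresponds to $P=Y$ and $\Lambda=0$. We call it an *equation* when $F\equiv\{0\}$.

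Write $\ell(p,x;z)=f(p,x)+\nabla f(p,x)(z-x)$. A *Newton sequence* for $p$ is a sequence $\xi=\{x_n\}_{n\ge0}$ in $\Omega$ with
$$0\in\ell(p,x_n;x_{n+1})+F(x_{n+1}),\qquad n\ge0.$$
Let $N(x_0,p)$ be the set of Newton sequences for $p$ that start at $x_0$. We put $\Delta x_n=x_{n+1}-x_n$.

Theorem 3.1 of [3] concerns the equation $f(x)=y$ with $f(0)=0$. It states that $N$ is Aubin continuous at $((0,0),\{0\})$ in the supremum norm if $\nabla f(0)$ is onto and $\nabla f$ is Lipschitz near $0$. Dontchev and Rockafellar [5] proved a single-valued counterpart for strongly regular generalized equations. The closest earlier work is that of Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1]; see also [6, Chapter 6]. They established the Aubin property of the set of convergent Newton sequences under metric regularity, and a converse under ample parameterization. Stability under disturbances is studied in [2].

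The Aubin and Lipschitz properties in [1, 3, 5] hold in the supremum norm, in an unspecified neighborhood of a constant sequence. They leave three questions.

- *At which other sequences is $N$ Aubin continuous?* When the derivative has a kernel, a Newton sequence can stay near a solution without converging. Theorem 3.1(i) gives a criterion that covers such sequences, and Corollary 4.2 derives a radius from it. Both are best possible.
- *Do the length and the rate of convergence of a sequence survive perturbation?* Theorem 3.1(ii) and Corollary 4.1 show that they do if $\operatorname{gph}F$ is convex. This covers equations and systems of cone inequalities.
- *Can the smoothness be lowered?* For equations it cannot, by Theorem 4.1 and Example 5.4.

## 3 Well-posedness along a Newton sequence

Fix $\bar\xi=\{\bar x_n\}\in N(\bar x_0,\bar p)$ and put $\sigma_n=\|\Delta\bar x_n\|$. Suppose there are $r\in(0,1]$ and $M_n>0$ such that, for every $n$,
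$$B_r(\bar x_n)\subset\Omega,\qquad H_n:=\ell(\bar p,\bar x_n;\cdot)+F\ \text{ is $(M_n,r)$-regular at }\bar x_{n+1}.\tag{2}$$
Starting from $a_0=0$ and $b_0=1$, define
$$a_{n+1}=M_n(1+\Lambda\sigma_n+L\sigma_na_n),\qquad b_{n+1}=M_nL\sigma_nb_n.\tag{3}$$

**Theorem 3.1.** *Assume (1) and (2), and let $\{\sigma_n\}$ and $\{a_n\}$ be bounded. Then for every $\varepsilon>0$ there are $\beta>0$ and $K$ with the following property. Let $p,q\in B_\beta(\bar p)$ and $z_0\in B_\beta(\bar x_0)$, and let $\{x_n\}\in N(x_0,p)$ satisfy $\sup_n\|x_n-\bar x_n\|\le\beta$. Put $d=\rho(p,q)+\|z_0-x_0\|$.*

*(i) There is $\{z_n\}\in N(z_0,q)$ such that*
$$\|z_n-x_n\|\le a_n\rho(p,q)+b_n\|z_0-x_0\|+\varepsilon d,\qquad n\ge0.\tag{4}$$
*The sequence $\{b_n\}$ is bounded, so $N$ is Aubin continuous at $((\bar x_0,\bar p),\bar\xi)$ in the supremum distance.*

*(ii) If $\operatorname{gph}F$ is convex, then $\{z_n\}$ can be chosen so that, in addition to (4), the numbers $s_n=\|\Delta x_n\|$ and $\delta_n=\|\Delta z_n-\Delta x_n\|$ satisfy*
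$$\delta_0\le Kd,\qquad \delta_n\le Kd\,(s_n+s_{n-1})+K\delta_{n-1}^2,\quad n\ge1.\tag{5}$$

*The constants $\beta$ and $K$ depend only on $\varepsilon$, $r$ and an upper bound for $L,\Lambda,\sigma_n,a_n$.*

The boundedness hypothesis holds, for instance, if $M_n$ and $\sigma_n$ are bounded and $\limsup LM_n\sigma_n<1$. For a constant $\bar\xi$ with $M_n=M$, we have $a_n=M$ and $b_n=0$ for $n\ge1$. Thus (i) contains Theorem 3.1 of [3]. If $\{x_n\}$ is constant, (5) reads $\|\Delta z_n\|\le K\|\Delta z_{n-1}\|^2$, so quadratic convergence is also a special case.

The proof rests on two estimates. The first is of a kind used in [3, Lemma 3.1] and in the theory of mesh independence [10]. Put $T(p,x,x')=f(p,x')-\ell(p,x;x')$, so that $\|T(p,x,x')\|\le\frac L2\|x'-x\|^2$.

**Lemma 3.1.** *Assume (1), let $x,x',z,z'\in\Omega$, and put*
$$s=\|x'-x\|,\quad \delta=\|(z'-z)-(x'-x)\|,\quad h=\max\{\|z-x\|,\|z'-x'\|\}.$$
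*Then, with $\rho=\rho(p,q)$,*
$$\|\ell(q,z;x')-\ell(p,x;x')\|\le(1+\Lambda s)\rho+Ls\|z-x\|+\tfrac L2\|z-x\|^2,\tag{6}$$
$$\|T(q,z,z')-T(p,x,x')\|\le2(Lh+\Lambda\rho)s+\tfrac L2(s+\delta)\delta.\tag{7}$$

**Proof.** By (1), $\|\ell(q,x;x')-\ell(p,x;x')\|\le(1+\Lambda s)\rho$. Moreover,
$$\ell(q,z;x')-\ell(q,x;x')=(\nabla f(q,z)-\nabla f(q,x))(x'-x)-T(q,z,x).$$
This gives (6).

Next put $u=x'-x$, $u'=z'-z$ and $D(t)=\nabla f(q,z+tu')-\nabla f(p,x+tu)$. Then $\|D(t)\|\le Lh+\Lambda\rho$ on $[0,1]$. The difference in (7) equals
$$\int_0^1(D(t)-D(0))u\,dt+\int_0^1(\nabla f(q,z+tu')-\nabla f(q,z))(u'-u)\,dt,$$
and (7) follows since $\|u'\|\le s+\delta$. □

**Proof of Theorem 3.1.** From (3), $M_n\le a_{n+1}$, and by induction $b_n\le L\sigma_0a_n$ for $n\ge1$. Fix $A\ge1$ bounding $L,\Lambda$ and all $\sigma_n,a_n,b_n,M_n$. We may assume $\varepsilon\le1$ and $d>0$. Put
$$\kappa=\frac{\varepsilon}{3(1+A^3)},\qquad r_1=\frac r{32A},\qquad\rho=\rho(p,q),\qquad h_n=z_n-x_n.$$
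The letter $C$ stands for constants depending only on $A$ and $r$. The number $\beta\le1$ will be decreased finitely many times, in a way depending only on $A,r,\varepsilon$. Note that $d\le4\beta$ and $s_n\le\sigma_n+2\beta$.

*Step 1: the radii.* Let $\pi(n,k)=\|x_n-x_k\|+\|x_{n+1}-x_{k+1}\|$, which is a pseudometric on the indices. Replace $M_n$ by its Lipschitz envelope (cf. [8]),
$$m_n=\inf_k\{M_k+(A/\beta)\pi(n,k)\}.$$
Then $m_n\le M_n$ and $|m_n-m_{n-1}|\le(A/\beta)(s_n+s_{n-1})$. Since $M_n\le A$, the infimum may be restricted to those $k$ with $\pi(n,k)\le\beta$. Define
$$R_0=\|h_0\|,\qquad R_{n+1}=m_n\big[(1+\Lambda s_n)\rho+Ls_nR_n\big]+2\kappa d.$$
With $E_n=a_n\rho+b_n\|h_0\|$, we claim that
$$R_n\le E_n+3\kappa(1+A^2a_n)d\le E_n+\varepsilon d\le2Ad.\tag{8}$$
Only the first inequality needs proof, and it is clear for $n=0$. If it holds for $n$ and $C\beta\le\kappa$, then
$$\begin{aligned}R_{n+1}&\le M_n\big[(1+\Lambda\sigma_n)\rho+L\sigma_nR_n\big]+C\beta d+2\kappa d\\
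&\le E_{n+1}+3\kappa d\,\big[1+M_nL\sigma_n(1+A^2a_n)\big].\end{aligned}$$
As $L\sigma_n\le A^2$, the last bracket is at most $1+A^2a_{n+1}$. This proves (8).

It follows that $|R_{n+1}-m_n\rho-2\kappa d|\le Cds_n$, and therefore
$$|R_{n+1}-R_n|\le(C/\beta)\,d\,(s_n+s_{n-1}),\qquad n\ge1.\tag{9}$$

*Step 2: proof of (i).* Suppose $z_n$ has been found with $\|h_n\|\le R_n$. For small $\beta$ it lies in $\Omega$. Put $G_n=\ell(q,z_n;\cdot)+F$.

If $\pi(n,k)\le\beta$, then $\|z_n-\bar x_k\|\le C\beta$ and $\|x_{n+1}-\bar x_{k+1}\|\le2\beta$. By (1) and (6), $G_n=H_k+g$, where $g$ is affine and both $\|\nabla g\|$ and $\|g(\bar x_{k+1})\|$ are at most $C\beta$. For small $\beta$, Theorem 1.1 shows that $G_n$ is $(M_k+C\beta,r_1)$-regular at $x_{n+1}$. Taking the infimum over these $k$, we obtain that
$$G_n\text{ is $(m_n+C\beta,r_1)$-regular at }x_{n+1}.\tag{10}$$

The vector $e_n=\ell(q,z_n;x_{n+1})-\ell(p,x_n;x_{n+1})$ belongs to $G_n(x_{n+1})$. By (6) and (8),
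$$\|e_n\|\le(1+\Lambda s_n)\rho+Ls_nR_n+\tfrac L2R_n^2\le C_0d,$$
with a constant $C_0\ge4A$ depending only on $A$. Since $R_n^2\le C\beta d$, for small $\beta$ we have $\|e_n\|\le r_1$ and
$$(m_n+C\beta)\|e_n\|<R_{n+1}-\kappa d.\tag{11}$$
By (10) there is $z_{n+1}\in G_n^{-1}(0)$ with $\|h_{n+1}\|\le R_{n+1}$. Induction and (8) give (4).

*Step 3: restricting the Newton steps.* Now let $\operatorname{gph}F$ be convex. We construct $\{z_n\}$ anew, again with $\|h_n\|\le R_n$, so that (10) and (11) remain available. Put $\lambda=2C_0d/r_1$, which is at most $1$ for small $\beta$. Define
$$v_{n+1}=-\ell(p,x_n;x_{n+1})\in F(x_{n+1}),\qquad
\Gamma_{n+1}=(1-\lambda)(x_{n+1},v_{n+1})+\lambda\operatorname{gph}F.$$
The sets $\Gamma_n$ are convex subsets of $\operatorname{gph}F$, and they are translates of one another. We shall choose $z_{n+1}$ in the convex set
$$Q_n=\{z:(z,-\ell(q,z_n;z))\in\Gamma_{n+1}\}\subset G_n^{-1}(0).$$

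Let $(z,v)\in\Gamma_{n+1}$ and $w=\ell(q,z_n;z)+v$. We claim that
$$\|z-x_{n+1}\|\le\lambda r_1,\ \ \|w\|\le\lambda r_1/2\quad\Longrightarrow\quad\operatorname{dist}(z,Q_n)\le(m_n+C\beta)\|w\|.\tag{12}$$
Indeed, we can write $z=(1-\lambda)x_{n+1}+\lambda z^*$ and $w=(1-\lambda)e_n+\lambda w^*$ with $w^*\in G_n(z^*)$. Put $w'=-(1-\lambda)e_n/\lambda$. Then $z^*\in B_{r_1}(x_{n+1})$. Also $w^*,w'\in B_{r_1}(0)$, because $\|e_n\|\le\lambda r_1/2$. Finally,
$$w^*-w'=w/\lambda,\qquad (1-\lambda)x_{n+1}+\lambda G_n^{-1}(w')\subset Q_n.$$
So (12) follows from (10).

Apply (12) to $(x_{n+1},v_{n+1})$, for which $w=e_n$. In view of (11), we obtain
$$z^\flat\in Q_n\quad\text{with}\quad\|z^\flat-x_{n+1}\|\le R_{n+1}-\kappa d.\tag{13}$$
If $n=0$ or $s_n+s_{n-1}>\beta$, take $z_{n+1}=z^\flat$. Then $\delta_n=\|h_{n+1}-h_n\|\le4Ad$, and (5) holds at this index provided $K\ge4A/\beta$.

*Step 4: short steps.* Let $n\ge1$ and $s_n+s_{n-1}\le\beta$. Put
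$$\hat z=z_n+(1-\lambda)\Delta x_n,\qquad \hat v=-\ell(q,z_{n-1};z_n)+(1-\lambda)(v_{n+1}-v_n).$$
Since $z_n\in Q_{n-1}$, the translation taking $\Gamma_n$ to $\Gamma_{n+1}$ gives $(\hat z,\hat v)\in\Gamma_{n+1}$. Moreover $\hat z-x_{n+1}=h_n-\lambda\Delta x_n$. This vector has norm at most $2Ad+\lambda\beta\le\lambda r_1$.

The residual $w=\ell(q,z_n;\hat z)+\hat v$ equals
$$T(q,z_{n-1},z_n)-(1-\lambda)T(p,x_{n-1},x_n)+(1-\lambda)(\nabla f(q,z_n)-\nabla f(p,x_n))\Delta x_n.$$
Use (1), (7) and (8), together with $\lambda\le Cd$ and $\delta_{n-1}\le4Ad$. This gives
$$\|w\|\le C\Phi,\qquad\text{where }\Phi=d(s_n+s_{n-1})+\delta_{n-1}^2\le C\beta d.$$
For small $\beta$, (12) therefore applies and yields $z^\sharp\in Q_n$ with $\|z^\sharp-\hat z\|\le C\Phi$. Together with (9), this shows that
$$\tau:=\|z^\sharp-x_{n+1}-h_n\|+|R_{n+1}-R_n|\le(C/\beta)\Phi.$$

The point $z^\sharp$ may overshoot the prescribed radius, but $\|z^\sharp-x_{n+1}\|\le R_{n+1}+\tau$. We correct it by setting
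$$t=\frac{\tau}{\tau+\kappa d},\qquad z_{n+1}=(1-t)z^\sharp+tz^\flat\in Q_n.$$
By (13),
$$\|h_{n+1}\|\le R_{n+1}+(1-t)\tau-t\kappa d=R_{n+1}.$$
Furthermore,
$$\delta_n=\|h_{n+1}-h_n\|\le\tau+4Adt\le(1+4A/\kappa)\tau\le K\Phi$$
for a suitable $K$. This completes the induction. □

Shrinking a convex graph toward one of its points, as in Step 3, is a device from the theory of convex multifunctions [9]. The correction in Step 4 adapts the truncation argument for convex-valued maps [6, Section 3E].

**Remark 3.1.** The theorem also gives the Aubin property for convergent sequences, as in [1], by switching to a quadratically convergent tail in the spirit of that paper. Let $F$ be arbitrary and let $\{x_n\}$ converge. Choose $k$ with $\|x_n-x_k\|\le d^2$ for $n\ge k$, and keep $z_0,\dots,z_{k+1}$ from Step 2. Then $\|\Delta z_k\|\le Cd$.

For $n>k$, as long as $\|z_n-z_{k+1}\|\le d$, the point $z_n$ is within $C\beta$ of both $\bar x_k$ and $\bar x_{k+1}$. So $G_n$ is $(2A,r_1)$-regular at $\bar x_{k+1}$. Since $T(q,z_{n-1},z_n)\in G_n(z_n)$, there is a Newton step with $\|\Delta z_n\|\le C\|\Delta z_{n-1}\|^2$. For small $\beta$, these steps have total length at most $Cd^2\le d$. Thus $\{z_n\}$ converges, and $\sup_{n\ge1}\|z_n-x_n\|\le\sup_{n\ge1}E_n+2\varepsilon d$.

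## 4 Stronger norms, the radius, and a converse

For $1\le\nu\le\infty$ and weights $W_n\ge1$, put
$$\|\xi\|_{\nu,W}=\sup_n\|x_n\|+\big\|\{W_n\|\Delta x_n\|\}\big\|_{\ell^\nu}.$$
When using this norm, we retain in $N$ only the sequences for which it is finite. We call $W$ *tempered* if $\Theta:=\max\{1,\sup_nW_{n+1}/W_n\}<\infty$.

For $W\equiv1$, the case $\nu=\infty$ is equivalent to the supremum norm, and $\nu=1$ is the variation norm. The choice $W_n=\theta^{-n}$, $\nu=\infty$, with $0<\theta<1$, describes linear convergence with ratio $\theta$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.1, let $\operatorname{gph}F$ be convex, let $W$ be tempered, and let $\|\bar\xi\|_{\nu,W}<\infty$. Then $N$ is Aubin continuous at $((\bar x_0,\bar p),\bar\xi)$ in the norm $\|\cdot\|_{\nu,W}$.*

**Proof.** Take $\varepsilon=1$, and let $\|\xi-\bar\xi\|_{\nu,W}\le\beta$. Put $S=\|\bar\xi\|_{\nu,W}+\beta$. Let $D_j$ be the $\ell^\nu$ norm of $\{W_n\delta_n\}_{n\le j}$. From (5) and $\delta_n\le4Ad$,
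$$D_j\le KW_0d+K(1+\Theta)Sd+4AK\Theta d\,D_j.$$
If $d\le1/(8AK\Theta)$, then $D_j\le2K(W_0+(1+\Theta)S)d$ for all $j$. Combine this with (4). □

**Corollary 4.2.** *Consider $y\in f(x)+F(x)$, where $F$ has closed graph and $\nabla f$ is $L$-Lipschitz on an open ball about $0$ of radius greater than $\alpha$. Suppose that $z\mapsto\nabla f(0)z+F(z)$ is $(M,\infty)$-regular; for an equation it suffices that $\nabla f(0)$ be onto with constant $M$. If*
$$\alpha<\frac1{3ML},$$
*then Theorem 3.1 applies at every Newton sequence contained in $B_\alpha(0)$, for any $y$. The constants $\beta$ and $K$ can be taken the same for all these sequences, and*
$$a_n\le\frac M{1-3ML\alpha},\qquad b_n\le\Big(\frac{2ML\alpha}{1-ML\alpha}\Big)^n.\tag{14}$$

**Proof.** By Theorem 1.1(b) we may take $M_n=M/(1-ML\alpha)$. Insert this, $\sigma_n\le2\alpha$ and $\Lambda=0$ into (3). □

For equations, the hypotheses of [3] turn out to be necessary.

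**Theorem 4.1.** *Let $f$ be $C^1$ near $0$ with $f(0)=0$, and consider the equation $f(x)=y$. For any $\nu\in[1,\infty]$ and any tempered $W$, the following are equivalent:*

*(i) $\nabla f(0)$ is onto and $\nabla f$ is Lipschitz near $0$;*

*(ii) $N$ is Aubin continuous at $((0,0),\{0\})$ in the norm $\|\cdot\|_{\nu,W}$.*

**Proof.** Corollary 4.1 shows that (i) implies (ii). Assume (ii), with constant $k$, and write $\ell(x;z)=f(x)+\nabla f(x)(z-x)$. For every small $y$ there is a Newton step from $0$, so $\nabla f(0)$ is onto.

By continuity of $\nabla f$, there are $M'$ and a ball about $0$ on which every $\nabla f(x)$ is onto with constant $M'$ and
$$\|f(x')-\ell(x;x')\|\le\frac{\|x'-x\|}{2\Theta M'}.$$
Take any small $x_0,x_1$ and put $y=\ell(x_0;x_1)$. For $n\ge1$, solve successively
$$\nabla f(x_n)\Delta x_n=y-f(x_n)=\ell(x_{n-1};x_n)-f(x_n)$$
with $\|\Delta x_n\|\le\|\Delta x_{n-1}\|/(2\Theta)$. The iterates stay in the ball. They form a sequence $\xi\in N(x_0,y)$ with $\|\xi\|_{\nu,W}=O(\|x_0\|+\|x_1\|)$.

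By (ii), for every small $z_0$ there is $z_1$ with $\ell(z_0;z_1)=y$ and $\|z_1-x_1\|\le k\|z_0-x_0\|$. Hence there are $k'$ and $\alpha>0$ such that, for all $x_0,z_0,x_1\in B_\alpha(0)$,
$$\|\ell(z_0;x_1)-\ell(x_0;x_1)\|=\|\nabla f(z_0)(x_1-z_1)\|\le k'\|z_0-x_0\|.$$
Apply this with $x_1$ and with $0$ in place of $x_1$, and subtract. We obtain $\|\nabla f(z_0)-\nabla f(x_0)\|\le(2k'/\alpha)\|z_0-x_0\|$. □

## 5 Limits of well-posedness

Our first three results use one family of equations $f(x)=y$ on the Euclidean plane. For an $L$-Lipschitz function $c:\mathbb R\to\mathbb R$, define by d'Alembert's formula
$$f(u,v)=\frac12\int_{u-v}^{u+v}c(t)\,dt.\tag{15}$$
Then
$$\nabla f=\tfrac12\big(c(u+v)-c(u-v),\ c(u+v)+c(u-v)\big),$$
and the parallelogram identity shows that $\nabla f$ is $L$-Lipschitz. Since $f(u,0)=0$ and $\nabla f(u,0)=(0,c(u))$, every sequence $\bar x_n=(u_n,0)$ is a Newton sequence for $y=0$.

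Suppose that $c$ is positive and affine near each $u_n$. Then $f(u,v)=c(u)v$ near $\bar x_n$. A Newton step from a nearby point $(u,v)$ to $(u',v')$ therefore satisfies
$$c(u)v'+c'(u_n)(u'-u)v=y.$$
Consider any Newton sequences for $y=t\eta$ that start at $(u_0,tV_0)$ and tend termwise to $\{\bar x_n\}$ as $t\downarrow0$. By induction, the second coordinate of the $n$th term is $tV_n+o(t)$, where
$$c(u_n)V_{n+1}=\eta-c'(u_n)(u_{n+1}-u_n)V_n.\tag{16}$$
This holds however the steps are chosen. So $|V_n|$ is a lower bound for the sensitivity of the $n$th iterate.

For an equation, the least constants $M_n$ always satisfy $|M_{n+1}^{-1}-M_n^{-1}|\le L\sigma_n$, by Theorem 1.1(b). Whenever this inequality is strict, the recursion (3) is attained.

**Proposition 5.1.** *Let $L,M_n,\sigma_n>0$ satisfy $|M_{n+1}^{-1}-M_n^{-1}|<L\sigma_n$ for all $n$, and define $a_n,b_n$ by (3) with $\Lambda=0$. There are $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and a Newton sequence $\bar\xi$ with step lengths $\sigma_n$ and least constants $M_n$, with the following properties. If $\{a_n\}$ is unbounded, then $N$ is not Aubin continuous at $\bar\xi$ in the supremum distance. Otherwise, no coefficient $a_n$ or $b_n$ in (4) can be decreased.*

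**Proof.** Put $u_0=0$, $u_{n+1}=u_n+\sigma_n$ and $c(u_n)=1/M_n$. On $[u_n,u_{n+1}]$, interpolate by three affine pieces of positive length with slopes $-L,L,-L$. The strict inequality makes this possible. Use slope $-L$ to the left of $0$, and extend $c$ by a constant beyond $\sup u_n$ if this supremum is finite.

For the function (15), equation (16) becomes $V_{n+1}=M_n(\eta+L\sigma_nV_n)$. Hence $V_n=a_n\eta+b_nV_0$. Take $(\eta,V_0)=(1,0)$ and $(0,1)$. □

**Example 5.1** (the radius). Let $0<\alpha'<\alpha<1$, and take
$$c(u)=1-\alpha'+\big||u|-\alpha'\big|,\qquad u_n=(-1)^n\alpha.$$
Here $M=L=1$, the sequence lies in $B_\alpha(0)$, and (16) reads
$$V_{n+1}=\frac{\eta+2\alpha V_n}{1+\alpha-2\alpha'}.$$
If $\alpha>1/3$, choose $\alpha'$ with $\alpha+2\alpha'\ge1$. For $(\eta,V_0)=(1,0)$ we get $V_n\to\infty$, so Aubin continuity fails.

If $\alpha<1/3$, the same data give $V_n\to1/(1-\alpha-2\alpha')$. The data $(0,1)$ give $V_n=(2\alpha/(1+\alpha-2\alpha'))^n$. Letting $\alpha'\uparrow\alpha$ shows that both bounds in (14) are optimal. General $M$ and $L$ are obtained by passing to $f(MLx)/(M^2L)$.

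**Example 5.2** (the weights must be tempered). Take $c(u)=1+|u|$. Suppose that $N$ is Aubin continuous at $((0,0),\{0\})$ in $\|\cdot\|_{\nu,W}$, with constant $k$ and neighborhoods of radius $\alpha\le1$.

Fix $n\ge2$ and put $\tau=\alpha/(3W_{n-1})$. Let $u_j=-\tau$ for $j<n$ and $u_j=\tau$ for $j\ge n$. This Newton sequence has norm at most $\alpha$. For $(\eta,V_0)=(1,0)$, (16) gives
$$V_{n-1}=V_{n+1}=\frac1{1+\tau},\qquad V_n-V_{n+1}=\frac{2\tau}{(1+\tau)^2}\ge\tau.$$
Thus $k\ge W_n\tau=\alpha W_n/(3W_{n-1})$ for all $n\ge2$, and $W$ is tempered. The class of weights in Corollary 4.1 therefore cannot be enlarged.

**Example 5.3** (convexity of the graph cannot be dropped). Let $X=Y=\mathbb R$, $f(x)=x-x|x|/2$ and $F(x)=\{\max(x,0)\}$. The linearization at $0$ has a single-valued Lipschitz inverse, so Theorem 3.1(i) applies. The iteration for $y\in f(x)+F(x)$ is
$$(1-|x_n|)x_{n+1}+\max(x_{n+1},0)=y-x_n|x_n|/2.$$
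For $y=0$ and $0<|x_0|\le1/2$, the iterates are nonzero, alternate in sign, and satisfy $|x_{n+1}|\le x_n^2$. Each of them is a differentiable function of $y$ at $0$. The derivatives $V_n$ satisfy
$$(1-|x_n|+\chi_{n+1})V_{n+1}=1-(|x_n|+|x_{n+1}|)V_n,$$
where $\chi_n=1$ if $x_n>0$ and $\chi_n=0$ otherwise. Hence $V_n-1/(1+\chi_n)\to0$, and $|V_{n+1}-V_n|\to1/2$.

Let $\nu<\infty$. Aubin continuity at the zero sequence in $\|\cdot\|_{\nu,1}$ would give $\sum_n|V_{n+1}-V_n|^\nu<\infty$ for small $x_0$. It therefore fails for every finite $\nu$.

**Example 5.4** (no weaker modulus suffices). Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We construct $f:\mathbb R^2\to\mathbb R$ with $f(0)=0$ and $\nabla f(0)=(0,1)$, whose gradient has modulus of continuity $O(\omega)$. For this $f$, lower semicontinuity of $N$ in the supremum norm fails at points of its graph arbitrarily close to $((0,0),\{0\})$.

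For $t=4^{-k}$, $k\ge1$, put
$$P_\pm=(\pm t,0),\qquad\theta_\pm(u,v)=v\pm2tu+2t^2.$$
Thus $\theta_\pm(P_\mp)=0$ and $\theta_\pm(P_\pm)=4t^2$. Let $g(s)=\int_0^s\omega(|\tau|)\,d\tau$. Let $\psi$ be smooth, supported in $B_{1/4}(0)$, and equal to $1$ near $0$. For $x=(u,v)$, define
$$f(x)=v+u^2+\sum_{k,\pm}\psi\Big(\frac{x-P_\pm}t\Big)\big[g(\theta_\mp(x))-(u\mp t)^2\big].$$

Each bracket vanishes at $P_\pm$ together with its gradient, and that gradient has modulus $O(\omega)$. On $B_{2t}(P_\pm)$ the bracket is therefore $O(t\omega(t))$ and its gradient is $O(\omega(t))$. So the gradient of each summand changes by $O(\omega(h)+h\omega(t)/t)$ over a distance $h\le t$, and by $O(\omega(t))$ over any distance. By concavity, it has modulus $O(\omega)$ uniformly in $k$. The supports are disjoint, so the series converges in $C^1$ and $f$ has the stated properties.

Fix $k$ and put $y=-3t^2$. Near $P_\pm$ we have $f=y+\theta_\pm+g(\theta_\mp)$. Consequently $P_+,P_-,P_+,\dots$ is a Newton sequence for $y$. A Newton step from $x$ near $P_\pm$ to $z$ near $P_\mp$ satisfies, with $s=\theta_\mp(x)$,
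$$\theta_\pm(z)+g(s)+\omega(|s|)(\theta_\mp(z)-s)=0.$$
Here $|g(s)-s\omega(|s|)|\le|s|\omega(|s|)$, while $\theta_\mp(z)$ is close to $4t^2$. In sufficiently small neighborhoods of $P_\pm$, it follows that
$$|\theta_\pm(z)|\ge2t^2\omega(|s|)\ge2|\theta_\mp(x)|.$$
So no Newton sequence for $y$ with $\theta_-(x_0)\ne0$ can remain in these neighborhoods. Such starting points exist arbitrarily close to $P_+$, which proves the assertion.

Proposition 5.1 shows that the criterion (3) is the best one expressible through $L$, $M_n$ and $\sigma_n$. It need not be necessary for an individual function. We have not determined whether Aubin continuity holds at the endpoint $\alpha=1/(3ML)$.
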